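# Necessary and sufficient conditions for oracle efficiency of autoregressive residuals, in Kolmogorov distance and in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which error distributions the ordinary Yule–Walker or least squares residuals of a causal autoregression can replace the unobserved errors. Under a sixth moment, the ordered residuals and the ordered errors have asymptotically the same law in total variation if and only if the errors have a density whose square root is smooth in quadratic mean, in the sense of Zygmund. Every permutation invariant procedure for i.i.d. data is then oracally efficient, including every simultaneous confidence band. The condition is strictly weaker than finite Fisher information. No randomization, discretization, sample splitting or correction of the residuals is involved. We also show that the residual empirical distribution function is oracally efficient in Kolmogorov distance if and only if the error distribution function is uniformly smooth in Zygmund's sense.

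## 1. Introduction

Let $\{X_t\}$ be a causal AR($p$) series,
$$X_t=\phi^T\mathbf X_{t-1}+Z_t,\qquad \mathbf X_{t-1}=(X_{t-1},\dots,X_{t-p})^T,$$
driven by i.i.d. errors with mean zero, variance $\sigma^2$ and distribution function $F$. Prediction intervals, bootstrap schemes and model checks all depend on $F$, but only $X_{1-p},\dots,X_n$ are observed. In practice one estimates $\phi$ and passes the residuals to a procedure designed for an i.i.d. sample. The procedure is *oracally efficient* if it behaves asymptotically as it would on the errors.

This property has been established one procedure at a time. For the empirical distribution function it was proved by Boldin [2] when $F''$ is bounded; see Koul [12] for uniformly continuous densities and Lee and Wei [15] for growing order. Kernel density statistics are treated in [14] and [1], and Hill's estimator in [19]. Wang, Liu, Cheng and Yang [20] treat the kernel distribution estimator and derive a simultaneous confidence band (SCB). Each result has its own proof and its own sufficient conditions.

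As in [20], the Yule–Walker estimator is
$$\hat\phi=\hat\Gamma^{-1}\hat\gamma,\quad \hat\Gamma=\{\hat\gamma(i-j)\}_{i,j=1}^p,\quad \hat\gamma=\{\hat\gamma(i)\}_{i=1}^p,\quad \hat\gamma(l)=n^{-1}\sum_{t=1-p}^{n-|l|}X_tX_{t+|l|}.$$
Least squares uses $\hat\Gamma=n^{-1}\sum_{t=1}^n\mathbf X_{t-1}\mathbf X_{t-1}^T$ and $\hat\gamma=n^{-1}\sum_{t=1}^nX_t\mathbf X_{t-1}$ instead. The residuals are $\hat Z_t=X_t-\hat\phi^T\mathbf X_{t-1}$, $1\le t\le n$. Write $\hat F_n$ and $F_n$ for the empirical distribution functions of the residuals and the errors, and $\hat Z_{(\cdot)}$ and $Z_{(\cdot)}$ for their vectors of order statistics. We use two distances,
$$d(F_1,F_2)=\sup_z|F_1(z)-F_2(z)|,\qquad d_{TV}(U,V)=\sup_B|P(U\in B)-P(V\in B)|.$$

The question behind the works above is when residuals may simply be treated as an i.i.d. sample from $F$. Their time order must be ignored, since residual autocorrelations have a different limit law from those of the errors [3]. The strongest remaining statement is $d_{TV}(\hat Z_{(\cdot)},Z_{(\cdot)})\to0$, which covers all permutation invariant procedures at once. Our main result is that this holds **if and only if** $F$ has a density $f$ with
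$$\int\Big\{\sqrt{f(z+a)}-2\sqrt{f(z)}+\sqrt{f(z-a)}\Big\}^2dz=o(a^2),\qquad a\to0.\tag{1.1}$$

The closest earlier ideas are of two kinds. Under finite Fisher information, the score for $\phi$ is asymptotically independent of the ordered errors. This underlies adaptive and rank based inference [13, 9], where estimators are discretized so that contiguity can be applied. In probability, de Bernardini, Gallesco and Popov [7] bound the total variation distance between the occupation measures of an i.i.d. sequence and of a Markov chain whose transition density is uniformly close to the stationary one. Han and Niles-Weed [10] compare randomly permuted independent variables with an i.i.d. sample.

These results do not cover our problem, for two reasons. Condition (1.1) allows infinite Fisher information, so contiguity is unavailable. Also, an arbitrary measurable function of the residuals has no continuity in $\hat\phi$, so $\hat\phi$ cannot be rounded. We prove instead a local limit theorem for the estimating equation, given the order statistics. We know of no earlier necessary and sufficient condition for oracle efficiency of these residuals in either distance.

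Section 2 states the theorems, Section 3 describes the resulting SCBs, and Section 4 gives examples. All proofs are in the Appendix.

## 2. Asymptotic results

Let $\Delta_a^2g(z)=g(z+a)-2g(z)+g(z-a)$. For $q=2$ and $q=\infty$, Zygmund's [21] classes of smooth functions are
$$\lambda_q=\big\{g:\ \|g\|_q<\infty,\ \ \|\Delta_a^2g\|_q=o(a)\text{ as }a\to0\big\},$$
where $\|\cdot\|_\infty$ is the supremum norm. Thus (1.1) says that $\sqrt f\in\lambda_2$. We assume the following.

- **(C1)** The series is strictly stationary, $1-\phi_1z-\dots-\phi_pz^p\ne0$ for $|z|\le1$, and the errors are i.i.d. with mean zero and variance $\sigma^2>0$.
- **(C2)** $EZ_1^6<\infty$.
- **(C3)** $\hat\phi$ is the Yule–Walker or the least squares estimator, set to zero if $\hat\Gamma$ is singular.

The order $p\ge1$, the vector $\phi$ and the law $F$ are fixed, and $F$ need not be continuous. Condition (C2) is weaker than the moment condition in [20]. Put $\Gamma=E\mathbf X_0\mathbf X_0^T$.

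We begin with the Kolmogorov distance.

**Theorem 1.** *Under (C1)–(C3), $d(\hat F_n,F_n)=o_p(n^{-1/2})$ if and only if $F\in\lambda_\infty$.*

The kernel estimators compared in [20] are the convolutions of $\hat F_n$ and $F_n$ with the same probability density, and such a convolution does not increase $d$. So Theorem 2 of [20] holds for every $F\in\lambda_\infty$ and every bandwidth.

The next theorem is the main result. Let $N$ be normal with mean zero and covariance $\sigma^2\Gamma^{-1}$, independent of the errors.

**Theorem 2.** *Under (C1)–(C3), the following are equivalent.*

1. *$F$ has a density $f$ with $\sqrt f\in\lambda_2$.*
2. $d_{TV}\big\{(\sqrt n(\hat\phi-\phi),\hat Z_{(\cdot)}),\,(N,Z_{(\cdot)})\big\}\to0$.
3. $d_{TV}(\hat Z_{(\cdot)},Z_{(\cdot)})\to0$.
4. *$\sup_g\big|E\exp\{i\sum_{t=1}^ng(\hat Z_t)\}-E\exp\{i\sum_{t=1}^ng(Z_t)\}\big|\to0$, where the supremum is over all real measurable $g$.*

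By statement 4, a failure of oracle efficiency can always be detected by linear statistics. Statement 2 also covers procedures that use both $\hat\phi$ and $\hat F_n$, such as the residual bootstrap. The following is immediate from statement 3.

**Corollary 1.** *Assume (C1)–(C3) and (1.1). There is one sequence $\varepsilon_n\to0$ such that replacing the errors by the residuals changes the law of every permutation invariant statistic by at most $\varepsilon_n$ in total variation. The same holds for every statistic if the residuals are first put in uniformly random order.*

*In particular, let $U_{(i)}$ be the order statistics of $n$ independent uniform variables, and let $l_i,u_i\in[0,1]$ satisfy $P(l_i\le U_{(i)}\le u_i,\ 1\le i\le n)=1-\alpha$. Put $l_0=0$, $u_{n+1}=1$, $\hat Z_{(0)}=-\infty$ and $\hat Z_{(n+1)}=\infty$. Then the SCB*
$$l_i\le F(z)\le u_{i+1},\qquad \hat Z_{(i)}\le z<\hat Z_{(i+1)},\quad 0\le i\le n,\tag{2.1}$$
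*has coverage probability within $\varepsilon_n$ of $1-\alpha$.*

**Remark 1.** Suppose that the series has an unknown mean and is fitted by least squares with an intercept. Under (1.1), statement 3 then holds with the centered errors $Z_t-\bar Z$ in place of $Z_t$. The proof is at the end of Section A.3.

## 3. Implementation

One computes the ordinary residuals and applies (2.1). The constants $l_i,u_i$ depend only on $n$ and $\alpha$, and can be found by simulating uniform samples.

With the Kolmogorov–Smirnov constants, Theorem 1 suffices for asymptotic validity. That band has width of order $n^{-1/2}$ everywhere, so it says little about extreme quantiles. Owen's likelihood band [17] takes
$$[l_i,u_i]=\Big\{x:\ \max\big[K\{(i-1)/n,x\},\,K(i/n,x)\big]\le c_{n,\alpha}/n\Big\},$$
where $K$ is the Kullback–Leibler divergence between Bernoulli laws and $c_{n,\alpha}$ is chosen to give level $1-\alpha$. Its width in the extreme tails is $n^{-1}$ up to a slowly growing factor. An $o_p(n^{-1/2})$ approximation is too coarse to justify this band, but Corollary 1 justifies it.

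Corollary 1 also covers tuning parameters computed from the ordered residuals. An example is the interquartile range bandwidth used in [20].

## 4. Examples

### 4.1. Errors that satisfy (1.1)

If $f$ has finite Fisher information, then $r=\sqrt f$ has a derivative in $L^2$, and
$$\|\Delta_a^2r\|_2\le |a|\,\|r'(\cdot+a)-r'\|_2=o(a).$$
This includes the normal and double exponential laws simulated in [20].

For an example with infinite information, take
$$\sqrt{f(z)}\propto e^{-z^2/4}\Big\{2+\sum_{k\ge1}k^{-1/2}2^{-k}\cos(2^kz)\Big\}.$$
The second difference of the series is at most $C\sum_kk^{-1/2}2^{-k}\min(1,4^ka^2)=o(a)$, and its first difference is $O(|a|\log(1/|a|))$. Hence (1.1) holds. The Fisher information is infinite by Plancherel's theorem, since $\sum_k1/k=\infty$.

### 4.2. Errors that do not

If the support has a finite left endpoint $z_0$, then
$$\Delta_a^2F(z_0)=F(z_0+a),\qquad \|\Delta_a^2\sqrt f\|_2^2\ge F(z_0+a)\qquad(a>0).$$
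On the other hand, a uniformly continuous density gives $F\in\lambda_\infty$. Together with Section 4.1, this classifies the following centered laws.

| Error law | $d(\hat F_n,F_n)=o_p(n^{-1/2})$ | $d_{TV}(\hat Z_{(\cdot)},Z_{(\cdot)})\to0$ |
|---|---|---|
| Uniform; gamma with shape at most 1 | no | no |
| Triangular; gamma with shape in $(1,2]$ | yes | no |
| Gamma with shape above 2 | yes | yes |

The class $\lambda_\infty$ also contains singular distribution functions, obtained by multiplying Kahane's measure [11] by a smooth cutoff. Oracle efficiency in Kolmogorov distance therefore does not require a density.

## Appendix: Proofs

### A.1. Preliminaries

The letters $C,c$ denote positive constants, $\tau=n^{-1/2}$, and $E_t$ is conditional expectation given the past up to time $t$. The standard normal density is $\nu$, and $\nu_a=a^{-1}\nu(\cdot/a)$. The Hellinger distance is defined by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It dominates $d_{TV}$, and its square is subadditive over products. We use three standard facts.

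**(F1)** ([4], Theorem 8.1.1 and its proof.) We have $\hat\Gamma\to_p\Gamma$ and $\hat h:=\sqrt n(\hat\phi-\phi)=h_0+o_p(1)\to_dN$, where $h_0=\tau\Gamma^{-1}\sum_{t=1}^nZ_t\mathbf X_{t-1}$.

**(F2)** (Inequalities of Burkholder [5] and Freedman [22].) Let $\xi_t$ be martingale differences and $V=\sum E_{t-1}\xi_t^2$. For $q\ge2$,
$$E\Big|\sum\xi_t\Big|^q\le C_q\Big(EV^{q/2}+\sum E|\xi_t|^q\Big).$$
If $|\xi_t|\le2$, then $P(|\sum\xi_t|\ge x,\ V\le v)\le2\exp\{-x^2/(2v+4x)\}$.

**(F3)** ([18].) Martingale differences with values in an $L^q$ space, $2\le q<\infty$, satisfy $E\|\sum\xi_t\|^2\le C_q\sum E\|\xi_t\|^2$.

We also use Landau's inequality $\|g'\|^2\le4\|g\|\|g''\|$, in the $L^1$ and supremum norms. For $g_a=g*\nu_a$ we have
$$\partial_ag_a=ag_a'',\qquad g_a'''=g_{a/2}''*\nu'_{\sqrt3a/2}.\tag{A.1}$$

**Lemma A.1.** *If $g\in\lambda_q$, then as $a\downarrow0$,*
$$\|g_a-g\|_q=o(a),\qquad \|g_a''\|_q=o(1/a),\qquad \|g_a'\|_q=O(\log(1/a)).$$
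*For every $D>0$, all $x$ and all $n\ge2$, $\|g(\cdot+x)-g\|_q\le C_D(|x|\log n+n^{-D})$.*

*Proof.* We have $g_a-g=\frac12\int\Delta^2_{ay}g\;\nu(y)\,dy$ and $a^2g_a''=\frac12\int\Delta_{ay}^2g\;\nu''(y)\,dy$. Since $\|\Delta_a^2g\|_q/|a|$ is bounded, dominated convergence gives the first two claims. By (A.1), $\|\partial_ag_a'\|_q\le C/a$, and integration over $[a,1]$ gives the third. The last claim follows by comparing $g$ with $g_a$ at $a=n^{-D}$. ∎

Both necessity proofs use the following observation. If $0\le j(a)\le C/a$ and $j(a)\not\to0$ as $a\downarrow0$, there are $\epsilon>0$ and a sequence $a\downarrow0$ along which
$$j(a)\ge\epsilon,\qquad j(a/2)\le4j(a).\tag{A.2}$$
Indeed, start at a point where $j\ge\epsilon$ and halve $a$ as long as the second inequality fails. The bound $C/a$ forces this to stop.

**Lemma A.2.** *Let $a\downarrow0$ along a sequence. For each $a$ let $g$ be smooth and bounded, with bounded derivatives, and put $G(x)=Eg(Z_1+x)$. Suppose that $G''(0)=1$ and*
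$$|G'''(x)|\le Ca^{-1}(1+|x|/a)^2,\qquad |g^{(k)}(z+x)|\le Ca^{1-k}(1+|x|/a)^2m(z)\tag{A.3}$$
*for $k=1,2$, where $Em^2(Z_1)\le C$. Fix $\eta\in(0,1/3)$ and put*
$$n=\lceil(\eta a)^{-2}\rceil,\quad M=\log(1/\eta),\quad U=\tau\sum_{t=1}^ng'(Z_t)\mathbf X_{t-1},\quad \Xi=\tfrac12h_0^T\Gamma h_0-h_0^TU.$$
*Then $E|U|^2\le CEm^2(Z_1)$, and*
$$\sum_{t=1}^n\{g(\hat Z_t)-g(Z_t)\}=\Xi+R(\hat h)+o_p(1),\qquad E\sup_{|h|\le M}|R(h)|\le C\eta M^3.\tag{A.4}$$
*The constants do not depend on $a$ or $\eta$.*

*Proof.* The vector $U$ is a martingale sum plus $G'(0)\tau\sum\mathbf X_{t-1}$, which gives the first bound. Put
$$\delta_t=\tau h^T\mathbf X_{t-1},\quad r_t(h)=g(Z_t-\delta_t)-g(Z_t)+\delta_tg'(Z_t),\quad R(h)=\sum_t\{r_t(h)-\delta_t^2/2\}.$$
The expansion in (A.4) follows from (F1).

For $|h|\le M$ we have $|\delta_t|/a\le w_t:=\eta M|\mathbf X_{t-1}|$, and $\eta M\le1$. Taylor's formula for $G$ gives
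$$|E_{t-1}r_t-\delta_t^2/2|\le C\delta_t^2w_t(1+w_t)^2.$$
These terms contribute at most $C\eta M^3$.

By (A.3), $|\nabla r_t(h)|\le C\tau|\mathbf X_{t-1}|(w_t+w_t^2)m(Z_t)$. Hence (C2) gives $\sum_tE\sup_{|h|\le M}|\nabla r_t|^2\le C\eta^2M^2$. The function $\sum_t(r_t-E_{t-1}r_t)$ vanishes at $h=0$. By Morrey's inequality, its supremum over the ball is at most $CM$ times the norm of its gradient in $L^{p+1}$ of the uniform law on the ball. By (F3), the expected supremum is at most $C\eta M^2$. ∎

### A.2. Proof of Theorem 1

*Sufficiency.* By Lemma A.1, $F$ is continuous. Choose $z_i$ with $F(z_i)=i/n$, where $z_0=-\infty$ and $z_n=\infty$. Fix $M$ and a $1/n$-net of $\{|h|\le M\}$ of polynomial size. If $z_i\le z\le z_{i+1}$ and $\hat h$ is within $1/n$ of the net point $h$, then
$$n\{\hat F_n(z)-F_n(z)\}\le\sum_t\big[I\{Z_t\le z_{i+1}+\delta_t\}-I\{Z_t\le z_i\}\big],$$
where $\delta_t=\tau(h^T\mathbf X_{t-1}+|\mathbf X_{t-1}|/n)$.

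Uniformly in $h$, both $\sum\delta_t$ and $\sum\delta_t^2$ are $O_p(1)$. Replace $F$ by $F*\nu_\tau$ and apply Lemma A.1. The conditional means of the summands then add up to at most
$$1+o(\sqrt n)+C\log n\,\Big|\sum\delta_t\Big|+o(\sqrt n)\sum\delta_t^2=o_p(\sqrt n).$$
The conditional variances add up to $O_p(\sqrt n\log n)$. Both bounds are uniform in $i$ and $h$.

Freedman's inequality with $x=n^{1/3}$ and $v=n^{3/5}$, together with a union bound, shows that the martingale parts are uniformly $O_p(n^{1/3})$. The lower bound is symmetric. Since $\hat h$ is tight, sufficiency follows.

*Necessity.* Put $F_a=F*\nu_a$ and $j(a)=a\|F_a''\|_\infty\le C/a$. Suppose that $j(a)\not\to0$, and take a sequence satisfying (A.2). Write $j=j(a)$, choose $z_0$ with $|F_a''(z_0)|\ge j/(2a)$, and set
$$g(z)=\frac1{F_a''(z_0)}\int_{-\infty}^{z_0-z}\nu_a(y)\,dy.$$
Then $G(x)=F_a(z_0-x)/F_a''(z_0)$. By (A.1) and (A.2), Lemma A.2 applies with $m(z)=j^{-1}(1+|z-z_0|/a)^{-2}$. Indeed, Landau's inequality gives
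$$Em^2(Z_1)\le Cj^{-2}\sup_yP(|Z_1-y|\le a)\le Cj^{-2}a\|F_a'\|_\infty\le Ca^{1/2}j^{-3/2}\to0.$$

Thus $U=o_p(1)$ and $\Xi\to_d\sigma^2\chi_p^2/2$. For small fixed $\eta$, the sum in (A.4) is therefore not $o_p(1)$. But integration by parts bounds this sum by $(2an/\epsilon)\,d(\hat F_n,F_n)=o_p(1)$, a contradiction.

Hence $j(a)\to0$. By (A.1), $F_a$ converges uniformly as $a\downarrow0$, necessarily to $F$, and $\|F_a-F\|_\infty\le\int_0^aj=o(a)$. Finally,
$$\|\Delta_a^2F\|_\infty\le4\|F-F_a\|_\infty+aj(a)=o(a).\qquad∎$$

### A.3. Proof of Theorem 2: sufficiency

The implications 2 ⇒ 3 ⇒ 4 are trivial. We assume (1.1) and prove statement 2.

For $\theta\in\mathbb R^p$ put $Y_t=Y_t(\theta)=X_t-\theta^T\mathbf X_{t-1}$ and $Y=(Y_1,\dots,Y_n)$. The estimator is the zero of
$$S(\theta)=n(\hat\gamma-\hat\Gamma\theta)=\sum_{t=1}^nY_t\mathbf X_{t-1}+b_\theta(\mathbf X_0)+\tilde b_\theta(\mathbf X_n).\tag{A.5}$$
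The coordinates of $b_\theta$ and $\tilde b_\theta$ are quadratic forms whose coefficients are affine in $\theta$ and do not depend on $n$. They vanish for least squares. For Yule–Walker, extend the data by zeros and sum $Y_t\mathbf X_{t-1}$ over all $t\in\mathbb Z$. The result is $S(\theta)$, and $b_\theta,\tilde b_\theta$ collect the terms with $t\le0$ and $t>n$.

Let $A=A_\theta$ be the companion matrix and $\psi_j$ the first column of $A^{j-1}$. There are $\rho\in(0,1)$ and a closed ball $\Theta$ around $\phi$ on which $\|A^j\|\le C\rho^{2j}$. On this ball, $\mathbf X_{t-1}=\sum_{j\ge1}\psi_jY_{t-j}$.

In Lemmas A.3–A.5 we take $\theta=\phi+\tau h$, with $h$ nonrandom and $|h|\le M$ for a fixed $M$. Then
$$Y_t=Z_t-\delta_t,\qquad \delta_t=\sum_{j\ge1}c_jY_{t-j},\qquad c_j=\tau h^T\psi_j,\qquad \sum_j|c_j|\rho^{-j}\le C\tau.\tag{A.6}$$

We compare the true law of $(Y_t)_{t\le n}$ with laws obtained by deleting some terms of $\delta_t$ for $t\ge1$. Under all of them $\sup_tEY_t^4\le C$, by Minkowski's inequality and induction. Two such laws $P,P'$, with shifts $\delta_t,\delta_t'$, satisfy
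$$H^2(P,P')\le C_D\Big\{\log^2n\;(E+E')\sum_t(\delta_t-\delta_t')^2+n^{-D}\Big\}\quad\text{for every }D.\tag{A.7}$$
Indeed, including the variable $Y_t$ increases $H^2$ by the integral of $\|\sqrt f(\cdot+\delta_t)-\sqrt f(\cdot+\delta_t')\|_2^2$ against the geometric mean of the two laws of the past. Bound the geometric mean by the arithmetic mean and use Lemma A.1.

Put $L=\lceil n^{1/4}\rceil$. Let $\mathcal T$ be the set of symmetric measurable functions $\mathbb R^n\to[0,1]$. The first lemma shows that sorting removes the leading effect of the shifts.

**Lemma A.3.** *Let $Y_t=Z_t-\delta_t$ for $1\le t\le L$, with $\delta_t=\sum_{i=1}^{t-1}c_{t-i}Y_i$. The squared Hellinger distance between the laws of the order statistics of $(Y_t)_{t\le L}$ and of $(Z_t)_{t\le L}$ is $o(L/n)$.*

*Proof.* Let $r$ be $\sqrt f*\nu_\tau$, normalized in $L^2$. By Lemma A.1,
$$\|r-\sqrt f\|_2^2=o(1/n),\qquad\|r'\|_2\le C\log n,\qquad\|r''\|_2^2=o(n).$$
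Replacing the error density by $r^2$ moves each of the two laws by $o(L/n)$ in squared Hellinger distance, so we make this replacement. Since $r^2\le Cf*\nu_\tau$, the new density has a bounded fourth moment. By the Cauchy–Schwarz inequality its mean is $o(\tau)$.

In the rest of this proof, $E$ refers to i.i.d. variables $Y_t$ with density $r^2$. The function $\ell=r'/r$ satisfies
$$E\ell(Y_1)=0,\qquad E\ell^2(Y_1)\le C\log^2n,\qquad E\ell^4(Y_1)=\int\frac{r'^4}{r^2}\le9\int r''^2=o(n).$$
The last inequality is that of Lions and Villani [16]. It follows from $\int r'^4/(r+\epsilon)^2=3\int r'^2r''/(r+\epsilon)$ by applying Cauchy–Schwarz and letting $\epsilon\downarrow0$.

Put
$$\xi_t=\frac{r(Y_t+\delta_t)}{r(Y_t)}-1,\qquad \Pi_t=\prod_{i\le t}(1+\xi_i),\qquad W=\sum_{t\le L}\delta_t\ell(Y_t).$$
Then $\Pi_t^2$ is the likelihood ratio of the shifted sequence, so $E(1+\Pi_{t-1}^2)\delta_t^4\le Cn^{-2}$. Moreover,
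$$-2E_{t-1}\xi_t=E_{t-1}\xi_t^2\le C\delta_t^2\log^2n,\qquad E_{t-1}\{\xi_t-\delta_t\ell(Y_t)\}^2\le\delta_t^4\|r''\|_2^2.$$
Separating the martingale part from the conditional means gives
$$E\Big(\sum\xi_t-W\Big)^2\le o(L/n)+CL^2n^{-2}\log^4n=o(L/n).$$

The argument for (A.7) gives $E(\Pi_t-1)^2\le CLn^{-1}\log^2n$. Hence
$$E(\Pi_{t-1}-1)^2\xi_t^2\le C\log^2n\,\{E(\Pi_{t-1}-1)^2\}^{1/2}\{E(1+\Pi_{t-1}^2)\delta_t^4\}^{1/2}\le CL^{1/2}n^{-3/2}\log^3n.$$
Now $\Pi_L-1-\sum\xi_t=\sum(\Pi_{t-1}-1)\xi_t$, and $L^{5/2}n^{-3/2}\log^3n=o(L/n)$. Therefore $E(\Pi_L-1-W)^2=o(L/n)$.

Let $\mathcal O$ denote the order statistics. The distance to be bounded is $\|\{E(\Pi_L^2\mid\mathcal O)\}^{1/2}-1\|_2$. By the conditional Minkowski inequality and $|\sqrt x-1|\le|x-1|$, it is at most
$$\|\Pi_L-1-W\|_2+2\|E(W\mid\mathcal O)\|_2+\|W^2\|_2.$$
By (F2), $EW^4\le CL^2n^{-2}\log^4n+Ln^{-2}o(n)=o(L/n)$. Averaging over permutations gives
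$$E(W\mid\mathcal O)=\bar c\sum_{i\ne t}Y_i\ell(Y_t),\qquad|\bar c|\le C\tau/L.$$
Since $E\ell(Y_1)=0$ and $EY_1=o(\tau)$, the double sum has norm $O(L\log n)$. So $\|E(W\mid\mathcal O)\|_2^2=O(n^{-1}\log^2n)=o(L/n)$. ∎

**Lemma A.4.** *For fixed $h$ and $v$, uniformly in $T\in\mathcal T$,*
$$E\big[T(Y)e^{i\tau v^TS(\theta)}\big]=ET(Z_1,\dots,Z_n)\,\exp(-iv^T\Gamma h-\sigma^2v^T\Gamma v/2)+o(1).$$

*Proof.* Divide $\{1,\dots,n\}$ into $\lfloor n/L\rfloor$ blocks of length $L$ and a remainder. Let $\mathbf X^\circ_{t-1}$ be the sum of $\psi_{t-i}Y_i$ over the indices $i<t$ in the block of $t$. Set $\mathbf X_{t-1}^\circ=0$ for $t$ in the remainder. Let $P^\circ$ be the law with shifts $\tau h^T\mathbf X^\circ_{t-1}$. Under both $P$ and $P^\circ$,
$$\sum_tE|\mathbf X_{t-1}-\mathbf X_{t-1}^\circ|^2\le C(n/L+L).$$
So $H(P,P^\circ)\to0$ by (A.7). The same bound and (A.6) give
$$\tau S=\sum_kU_k+o_p(1),\qquad U_k=\tau\sum_{t\in\text{block }k}Y_t\mathbf X_{t-1}^\circ.$$
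Under $P^\circ$ the blocks are independent, and Lemma A.3 gives $E^\circ T(Y)=ET(Z_1,\dots,Z_n)+o(1)$.

By (F2), under $P^\circ$ the vector $U_k$ is the sum of a martingale with fourth moment $O(L^2/n^2)$ and a term with second moment $O(L^2/n^2)$. Consequently
$$E^\circ|e^{iv^TU_k}-1-iv^TU_k|^2=O(L^2/n^2),$$
and $\zeta=(n/L)^{1/2}v^TU_1$ has a uniformly integrable square.

Let $\mathcal O_k$ denote the order statistics of block $k$. If the first block is i.i.d. with density $f$, then $\zeta$ is bounded in $L^2$. In that case also $E(\zeta\mid\mathcal O_1)=O(L^{-3/2})\sum_{i\ne t}Y_iY_t$, which tends to zero in $L^2$. By (A.7), this i.i.d. law is at distance $o(1)$ from the law of the block under $P^\circ$.

It follows that $E^\circ(\zeta T_1)\to0$ uniformly over symmetric functions $T_1$ of the block with $|T_1|\le1$. Thus $E^\circ(\zeta\mid\mathcal O_1)\to0$ in $L^1$, and in $L^2$ by uniform integrability.

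The independent variables $\chi_k=E^\circ(e^{iv^TU_k}\mid\mathcal O_k)$ therefore have variance $o(L/n)$. Since $|\chi_k|\le1$, we get $\operatorname{Var}\prod\chi_k\le\sum\operatorname{Var}\chi_k\to0$. Hence
$$E^\circ\big[Te^{iv^T\sum U_k}\big]=E^\circ\Big[T\prod\chi_k\Big]=E^\circ T\cdot E^\circ e^{iv^T\sum U_k}+o(1).$$
Finally, by (F1), $\tau S=\hat\Gamma(\hat h-h)$ is asymptotically normal with mean $-\Gamma h$ and covariance $\sigma^2\Gamma$. ∎

The next lemma handles large frequencies. Factorizing a characteristic function over separated blocks is a familiar device, as in Götze and Hipp [8]. Here the only randomness available is that of permutations.

**Lemma A.5.** *For every $D$, uniformly in $|h|\le M$, $|u|\le n^D$ and $T\in\mathcal T$,*
$$\big|E[T(Y)e^{iu^TS(\theta)}]\big|\le e^{-cn|u|^2}+O(n^{-D}).$$

*Proof. Step 1: finite memory.* Put $\mathbf X^*_{t-1}=\sum_{j\le L}\psi_jY_{t-j}$. Use these vectors in place of $\mathbf X_{t-1}$ in (A.5) and in the shifts, and call the results $S^*$ and $P^*$. By (A.7) and the decay of $\psi_j$, both $H(P,P^*)$ and $E|S-S^*|$ are smaller than any power of $1/n$. It suffices to bound $E^*[Te^{iu^TS^*}]$.

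*Step 2: swaps.* Form $\lfloor n/(6L)\rfloor$ consecutive blocks of length $6L$, and number the positions within each block $1,\dots,6L$. Let $I$ be the set of multiples of $p+1$ in $(2L,3L]$. Let $\pi_k$ interchange positions $t$ and $t+2L$ of block $k$, for all $t\in I$ at once.

Given $(Y_t)_{t\le0}$, the density of $Y$ under $P^*$ is $\prod_tf(Y_t+\tau h^T\mathbf X^*_{t-1})$. Let $q_k$ be the product of the factors at positions $(2L,6L]$ of block $k$. Let $s_k$ be the sum of $Y_tu^T\mathbf X^*_{t-1}$ over the same positions. Both depend only on positions $(L,6L]$ of that block. The other factors of the density, the other terms of $S^*$, and $T$ are invariant under every $\pi_k$.

Write $q_k'=q_k\circ\pi_k$ and $Q_k=s_k-s_k\circ\pi_k$. Averaging over the group generated by the $\pi_k$ gives
$$\big|E^*[Te^{iu^TS^*}]\big|\le E^*\prod_k\chi_k,\qquad \chi_k=\frac{|q_k+q_k'e^{-iQ_k}|}{q_k+q_k'}=\Big\{1-\frac{4q_kq_k'}{(q_k+q_k')^2}\sin^2\frac{Q_k}2\Big\}^{1/2}.\tag{A.8}$$

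*Step 3: the phase under the i.i.d. law.* Suppose that the variables at positions $(L,6L]$ are i.i.d. with density $f$. The sets $I$ and $I+2L$ are translates at distance more than $L$. So the terms of $s_k$ with both indices in their union have an invariant sum. Thus
$$Q_k=\sum_{t\in I}w_t(Y_t-Y_{t+2L}),$$
where the $w_t$ are linear forms in the unmoved variables, and $Ew_t^4\le C|u|^4$.

For $1\le j\le p$, the coefficient of $Y_{t-j}$ in $w_t$ is $u^T\psi_j$. The matrix $(\psi_1,\dots,\psi_p)$ is triangular with unit diagonal and bounded entries, so $Ew_t^2\ge c|u|^2$. By the Paley–Zygmund inequality, $|w|^2=\sum w_t^2\ge cL|u|^2$ with probability at least $c$.

Since $F$ has a density, $|Ee^{ixZ_1}|^2\le e^{-c\min(1,x^2)}$. This bound and the fourth moment give
$$E\{\sin^2(Q_k/2)\mid w\}\ge c\min(1,|w|^2),\qquad E\{\sin^4(Q_k/2)\mid w\}\le C\min(1,|w|^4).$$
A second use of the Paley–Zygmund inequality yields
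$$P\{\sin^2(Q_k/2)\ge c\min(1,L|u|^2)\}\ge c.\tag{A.9}$$

*Step 4: return to $P^*$.* Call block $k$ good if the $L$ values preceding it are at most $\rho^{-L}$ in absolute value. All blocks are good except with probability $O(n\rho^{2L})$.

Condition on the past of a good block. Compare $P^*$ with the law $P'$ that has the same shifts at positions $1,\dots,L$ and no shifts afterwards. By (A.6) and induction, the conditional $L^2$ norm of the variable at position $t>-L$ is at most $2\sigma+\rho^{t-L}$ under either law. So $\tau h^T\mathbf X^*_{t-1}$ has conditional norm $O(\tau)$ at positions $t>L$. By (A.7), the two conditional laws of the block are at distance $o(1)$, uniformly.

Hence (A.9) holds conditionally under $P^*$, with a smaller constant. Also, $P'$ is invariant under $\pi_k$. The conditional density under $P^*$ is therefore within $o(1)$ in $L^1$ of its image under $\pi_k$, so the conditional mean of $|1-q_k'/q_k|$ is $o(1)$.

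On a good block, the conditional mean of $\chi_k$ is thus at most $1-c\min(1,L|u|^2)$. Successive conditioning bounds (A.8) by $\exp\{-c\min(n/L,n|u|^2)\}+O(n\rho^{2L})$. ∎

The last lemma treats the finest scale. It uses the $p$ initial values to move the estimating equation while the residuals stay fixed. The argument is in the spirit of the stratification method [6].

**Lemma A.6.** *For $s\in\mathbb R^p$ let $\theta_s=\hat\phi-(n\hat\Gamma)^{-1}s$, so that $S(\theta_s)=s$. Put $R_s=(\theta_s,Y(\theta_s))$. There is $D_0$ such that*
$$\sup_{|s|\le n^{-D_0}}d_{TV}(R_s,R_0)\to0.$$

*Proof.* Regard all quantities as functions of the data $x\in\mathbb R^{n+p}$, and let $q$ be the density of the data. Shifting the data by $y$ amounts to shifting $Z_{1-p},\dots,Z_n$ by a vector of length at most $C|y|$. By Lemma A.1,
$$\|q(\cdot+y)-q\|_1\le C(|y|\log n+1/n).$$
Let $\bar q$ be $q$ convolved with the normal law of covariance $n^{-2}I$. Then $\|\bar q-q\|_1\to0$ and $\|\nabla\bar q\|_1\le Cn^{3/2}$.

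Let $B_\theta$ be the $(n+p)\times p$ matrix that maps an initial vector to the solution of $x_t=\theta^T\mathbf x_{t-1}$. Moving $x$ along the range of $B_\theta$ leaves $Y(\theta)$ unchanged. By (A.5),
$$J(x,\theta):=(D_xS)B_\theta=\sum_{t=1}^nY_tA^{t-1}+Db_\theta(\mathbf X_0)+D\tilde b_\theta(\mathbf X_n)A^n.$$
At $\theta=\hat\phi$ this converges in probability to
$$Z_1I+\sum_{t\ge2}Z_tA_\phi^{t-1}+Db_\phi(\mathbf X_0).$$
The determinant of the limit is a monic polynomial in $Z_1$ whose coefficients are independent of $Z_1$. It is therefore nonzero almost surely. Hence the open set
$$\mathcal G=\big\{|x|<n,\ \lambda_{\min}(\hat\Gamma)>\lambda_{\min}(\Gamma)/2,\ |\hat\phi-\phi|<n^{-1/4},\ |\det J(x,\hat\phi)|>1/n\big\}$$
has probability tending to one.

On $\{|x|\le n+1\}\times\Theta$, the functions $\hat\Gamma,\hat\gamma,B_\theta,J$ and their first derivatives are bounded by a power of $n$. We can therefore choose $D_1,D_2$ so that the following holds on the $n^{-D_1}$-neighborhood $\mathcal G'$ of $\mathcal G$, for $|s|\le n^{-D_1}$ and $0\le u\le1$. The point $\theta=\theta_{us}(x)$ lies in $\Theta$, we have $|\det J(x,\theta)|\ge1/(2n)$, and the vector field
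$$V_u(x)=B_\theta J(x,\theta)^{-1}s$$
satisfies $|V_u|+\|D_xV_u\|\le n^{D_2}|s|$.

For large $D_0$ and $|s|\le n^{-D_0}$, the flow $\Phi_u$ of $V_u$ started in $\mathcal G$ stays in $\mathcal G'$ up to time 1. It is a diffeomorphism onto its image. Differentiating $S(x,\theta_{us}(x))=us$ along the flow gives $s-n\hat\Gamma\dot\theta=s$. So $\theta$ is constant along the flow, and then so is $Y(\theta)$. Thus $R_s\circ\Phi_1=R_0$ on $\mathcal G$.

By Liouville's formula,
$$\int_{\mathcal G}\big|(q\circ\Phi_1)\det D\Phi_1-q\big|\le2\|q-\bar q\|_1+\int_0^1\!\!\int_{\mathcal G'}|\operatorname{div}(\bar qV_u)|\le o(1)+Cn^{D_2+3/2}|s|.$$
This tends to zero if $D_0>D_2+2$. A change of variables now gives $P(R_s\in B)\ge P(R_0\in B)-o(1)$, uniformly in $B$ and $s$. Apply this also to the complement of $B$. ∎

*Proof that 1 implies 2.* Let $T=T_n(h,y)\in[0,1]$ be measurable and symmetric in $y$. Suppose first that $T=0$ for $|h|>M$.

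Fix a continuous symmetric probability density on $\mathbb R^p$ whose Fourier transform is supported in the unit ball. Rescale it to a density $\kappa$ whose transform $\hat\kappa$ is supported in $\{|u|\le n^{D_0+1}\}$. The mass of $\kappa$ outside $\{|s|\le n^{-D_0}\}$ tends to zero. By Lemma A.6,
$$ET(\hat h,\hat Z)=E\bar T+o(1),\qquad \bar T=\int T\{\sqrt n(\theta_s-\phi),Y(\theta_s)\}\,\kappa(s)\,ds.$$

The matrix $\hat\Gamma$ is almost surely nonsingular, since the data have a density. Put $\omega=\det\Gamma/\det\hat\Gamma$, so that $\omega\to_p1$. We have $\bar T\le\omega\bar T+(1-\omega)_+$. Substitute $s=S(\phi+\tau h)$, which has Jacobian $n^{p/2}\det\hat\Gamma$, and apply Fourier inversion to $\kappa$. This gives
$$E(\omega\bar T)=\frac{\det\Gamma}{(2\pi)^p}\int_{|h|\le M}\int E\big[T(h,Y)e^{i\tau v^TS}\big]\,\hat\kappa(\tau v)\,dv\,dh,$$
where $Y$ and $S$ are evaluated at $\phi+\tau h$.

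The variable $v$ ranges over a set of polynomial volume. So Lemma A.5, with $D$ large, dominates the integrand by $e^{-c|v|^2}$ plus a term whose integral tends to zero. By Lemma A.4 and dominated convergence, the expectation may be replaced by the Gaussian expression in that lemma, and $\hat\kappa(\tau v)$ by 1. Integration in $v$ then produces the density of $N$ at $h$. Hence
$$ET(\hat h,\hat Z)\le ET(N,Z_1,\dots,Z_n)+o(1).$$

For general $T$ the same bound holds with $P(|\hat h|>M)$ added, and we let $M\to\infty$. Applying the result to $1-T$ gives the reverse inequality. The sequence $T_n$ was arbitrary, so statement 2 follows. ∎

*Proof of Remark 1.* By translation invariance we may assume that the mean is zero. Fact (F1) holds with the centered $\hat\Gamma$. The estimating function (A.5) acquires the extra term
$$-\bar Y\sum_t\mathbf X_{t-1}=-\bar Y(I-A)^{-1}(n\bar Y\psi_1+\mathbf X_0-\mathbf X_n).$$
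This term is $O_p(1)$ in Lemma A.4. After truncation it is invariant under the swaps of Lemma A.5. It adds $o_p(1)$ to $J$ in Lemma A.6. So the proof applies unchanged to the variables $Y_t(\hat\phi)$, and the residuals are these variables centered at their mean. ∎

### A.4. Proof of Theorem 2: necessity

Assume statement 4. The law $F$ is arbitrary, subject to (C1) and (C2).

*Step 1: a weighted norm.* Let $q_a(z)=E\nu_a(z-Z_1)$, and put
$$K=\int_1^\infty\nu_u\,3u^{-4}du,\qquad K_a=a^{-1}K(\cdot/a),\qquad f_a(z)=EK_a(z-Z_1)=\int_1^\infty q_{ua}(z)\,3u^{-4}du.$$
Define $\|g\|_{(a)}^2=\int g^2/f_a$. The density $K(y)$ is unimodal and comparable to $(1+|y|)^{-4}$. So $K(y+x)$ and $|\nu^{(k)}(y+x)|$, for $k\le2$, are at most $C(1+|x|)^4K(y)$. It follows that, for $k\le2$ and $u\ge1$,
$$a^k|q_a^{(k)}|\le Cf_a,\quad f_{ua}\le u^3f_a,\quad f_{a/2}\le2f_a,\quad \|g(\cdot+x)\|_{(a)}\le C(1+|x|/a)^2\|g\|_{(a)}.\tag{A.10}$$

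Put $j(a)=a\|q_a''\|_{(a)}$, which is at most $C/a$. We claim that $j(a)\to0$. Suppose not, and take a sequence satisfying (A.2). Write $j=j(a)$. Constants may now depend on $\epsilon$.

*Step 2: a test function.* Set
$$\gamma=(a/j)^2q_a''/f_a,\qquad g=\gamma*\nu_a,\qquad m^2=a^{-2}\,\gamma^2*K_a.$$
Then $\gamma$ is bounded, $\int\gamma^2f_a=(a/j)^2$, and $Em^2(Z_1)=j^{-2}\le C$. Also $G(x)=\int\gamma(y)q_a(y-x)\,dy$, so $G''(0)=1$.

By (A.1), (A.2) and (A.10), $\|q_a'''\|_{(a)}\le Cj/a^2$. The Cauchy–Schwarz inequality now gives both bounds in (A.3), the second also for $k=0$. So Lemma A.2 applies.

We next show that $E\{Z_1g'(Z_1)\}\to0$. Since $E\{Z_1\nu_a(y-Z_1)\}=yq_a(y)+a^2q_a'(y)$,
$$|E\{Z_1g'(Z_1)\}|=\Big|\int\gamma\,(q_a+yq_a'+a^2q_a'')\,dy\Big|\le(a/j)\big(C+\|yq_a'\|_{(a)}\big).$$
Landau's inequality gives $\|q_a'\|_1^2\le4\|q_a''\|_1\le4j/a$. Also $\int y^4|q_a'|\le C/a$. Therefore
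$$\|yq_a'\|_{(a)}^2\le Ca^{-1}\int y^2|q_a'|\le Ca^{-3/2}(j/a)^{1/4},$$
and $E\{Z_1g'(Z_1)\}=O(a^{1/8})$.

We have $E(Z_t\mathbf X_{t-1}Z_i)=0$ for all $i$ and $t$, so $h_0$ is uncorrelated with $\sum\mathbf X_{t-1}$. Orthogonality of martingale differences then gives
$$E\Xi=p\sigma^2/2-p\,E\{Z_1g'(Z_1)\}\to p\sigma^2/2.\tag{A.11}$$
By (F2), $E|h_0|^6\le C$, and Hölder's inequality gives $E|\Xi|^{3/2}\le C$.

*Step 3: contradiction.* Put $\Lambda=\eta\sum_t\{g(Z_t)-G(0)\}$, and let $\hat\Lambda$ be the same sum for the residuals. By (A.3) with $k=0$, $E\Lambda^2\le C\eta^2na^2\le C$.

Let $0<\lambda\le1$. We use (A.4) and the inequality $|\sin(x+y)-\sin x-y\cos x|\le C|y|^{3/2}$. They give
$$\big|E\sin\lambda\hat\Lambda-E\sin\lambda\Lambda-\lambda\eta E(\Xi\cos\lambda\Lambda)\big|\le2P(|N|>M)+C\eta^2M^3+C\eta^{3/2}+o(1).$$
Since $M=\log(1/\eta)$, the first three terms on the right are $o(\eta)$ as $\eta\downarrow0$. By Hölder's inequality, $|E\{\Xi(1-\cos\lambda\Lambda)\}|\le C\lambda^{2/3}$.

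Choose $\lambda$ with $C\lambda^{2/3}\le p\sigma^2/4$, and then choose $\eta$ small. By (A.11),
$$\liminf\,(E\sin\lambda\hat\Lambda-E\sin\lambda\Lambda)>0.$$
This contradicts statement 4 for the functions $\lambda\eta\{g-G(0)\}$. Hence $j(a)\to0$, and $j$ is bounded on $(0,\infty)$.

*Step 4: recovery of the density.* By (A.10), $\|q_{ua}''\|_{(a)}\le u^{3/2}j(ua)/(ua)$. With (A.1) and dominated convergence, this yields
$$\|\partial_af_a\|_{(a)}\le3\int_1^\infty u^{-3/2}j(ua)\,du\to0,\qquad a\|f_a''\|_{(a)}\le3\int_1^\infty u^{-7/2}j(ua)\,du\to0.$$
Since $\|\partial_a\sqrt{f_a}\|_2=\frac12\|\partial_af_a\|_{(a)}$, the functions $\sqrt{f_a}$ converge in $L^2$ as $a\downarrow0$. The laws with densities $f_a$ converge weakly to $F$. So $F$ has a density $f$, and $\|\sqrt{f_a}-\sqrt f\|_2=o(a)$.

By (A.10), $|f_a'|\le Cf_a/a$. We may therefore integrate by parts to get
$$\int f_a'^4/f_a^3=\tfrac32\int f_a'^2f_a''/f_a^2.$$
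By Cauchy–Schwarz, the left side is at most $\frac94\|f_a''\|_{(a)}^2$. It follows that $\|(\sqrt{f_a})''\|_2\le\|f_a''\|_{(a)}=o(1/a)$. Finally,
$$\|\Delta_a^2\sqrt f\|_2\le4\|\sqrt f-\sqrt{f_a}\|_2+a^2\|(\sqrt{f_a})''\|_2=o(a),$$
which is statement 1. ∎
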